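\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tth}{\tilde\theta}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{Bayesian Agents on a Network Match\\[2mm] the Centralized Estimator}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip

\begin{abstract}
\noindent Agents placed on a directed graph receive independent observations at every time step, and each one tells its neighbors what it currently believes about an unknown parameter. Such a report mixes new data with data that the listener has already counted, and Bayes' rule cannot in general separate the two. We prove that the resulting loss is negligible on every strongly connected network with bounded delays, for every statistical model and prior satisfying a mild integrability condition. The model may be irregular or nonparametric. Whenever the centralized Kullback--Leibler risk is regularly varying and at least of order $1/n$, each agent attains it with the exact constant. For finite-dimensional models each agent's posterior merges with the centralized one in total variation, and for finite parameter sets false hypotheses are discarded at the centralized exponential rate. Exchanging point estimates is enough in regular models, and in exponential families with an arbitrary prior, but it can be useless in general. For the mean, the linear form of the rule has performance ratio at least $1-2ND/t$ on every network with $N$ agents and diameter $D$.
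\medskip

\noindent\emph{Index Terms} --- Collaborative estimation, performance ratio, Bayesian social learning, information aggregation, mutual information, asynchronous networks.
\medskip

\noindent\emph{2020 Mathematics Subject Classification}: 62F15, 62B10, 68W15, 91D15.
\end{abstract}

\section{Introduction}

When data are collected at many sites, what travels between the sites is often a current conclusion and not the observations behind it. A sensor broadcasts its estimate, and a hospital publishes its assessment of a treatment. Each recipient merges what it hears with what it has seen and passes the result on. The statistical question is whether this process can be as accurate as an analysis of the pooled data.

\citet{BBC} made the question precise through the \emph{performance ratio}, which is the risk of the centralized estimator divided by the average risk of the agents. They studied the mean, with agents who combine their neighbors' estimates through a fixed stochastic matrix. The ratio then tends to $1$ exactly when the matrix is irreducible, aperiodic and bistochastic. For delayed messages they studied only the order of the risk, and other statistics were left aside. Protocols with centralized accuracy have been engineered for various other models \citep[e.g.,][]{KaMo14,CSMS26}. All of these require a designer, who balances the weights or prescribes which auxiliary quantities are exchanged.

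There is a rule that requires no design: every agent draws the best conclusion it can from what it knows, and reports it. This is the Bayesian model of \citet{BoVa82} and \citet{TsAt84}, who proved that such agents agree in the limit. Its performance ratio is hard to evaluate, because the reports are in general intractable \citep{HJMR21} and because they lose information. Here is a standard example \citep[see][]{DaHe19}. One agent reports a Gaussian observation $x_0$ to $k$ others, who each add their own observation $x_j$ and report to a last agent. The last agent learns the sums $x_0+x_j$, which together are worth $4k/(k+1)<4$ observations. With streaming data, confounding of this kind is created anew at every step.

Several known results suggest that the loss could persist. If agents report only their preferred hypothesis, the speed of learning stays bounded however large the network is \citep{HMST21,HST24}. In acyclic networks almost all information can be lost even when beliefs are reported \citep{DaHe19}, and aggregation can also fail when the parameter drifts \citep{DGH23}.

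The positive results concern a \emph{fixed} data set. Gaussian agents reach the pooled estimate in finitely many rounds \citep{DVZ03,MOT16}. For a binary parameter and conditionally independent signals, beliefs converge to the pooled posterior \citep[see][]{MoTa17}. Following \citet{Aa05}, quantitative versions have been proved for public announcements \citep{KoSc23,FNW23} and for linear predictors passed along a path \citep{KRR26,BHHJT26,Pa26}. With streaming data the agents need never agree exactly, the pooled posterior is a moving target, and consistency holds even without communication. To our knowledge, the performance ratio of Bayesian agents on a general network has not been determined.

We show that it tends to $1$, with essentially no assumption on the statistical model. Section 2 sets out the framework. Section 3 contains the main theorem, which says that the information missing from an agent's posterior is negligible compared with the effective dimension of the model. Section 4 gives a finite-time bound and the exact rate of learning for finite parameter sets. Section 5 examines when point estimates can replace posteriors. Section 6 returns to the problem of \citet{BBC}, for which we obtain a linear rule with bounded lag on every strongly connected network, delays included. All proofs are in Section 7.

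\section{The model}

The parameter $\theta$ has prior $\pi$, and the statistical model is a probability kernel $(P_\theta)$. The parameter space and the sample space are standard Borel. There are $N\ge2$ agents. Agent $i$ observes $X_t^{(i)}$ at time $t\geq 1$, and given $\theta$ all observations are independent with law $P_\theta$.

The agents are the vertices of a strongly connected directed graph of diameter $D$. At each time, every agent sends a message along its outgoing edges. A message sent at time $t$ arrives at a deterministic time in $\{t+1,\dots,t+B\}$, which may depend on the edge and on $t$. The synchronous case is $B=1$. Let $\F_t^{(i)}$ be the $\sigma$-field generated by the observations and messages that agent $i$ has received by time $t$, and let $\pi_t^{(i)}$ be the conditional law of $\theta$ given $\F_t^{(i)}$. As usual, this presumes that the agents know the model and the network. In Sections 3 and 4,
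\[
\text{the message of agent $i$ at time $t$ is }\pi_t^{(i)}.
\]
We write $\pi_t^\star$ for the posterior given all $Nt$ observations.

Some notation is needed for a single sample $X_1,\dots,X_n$ from $P_\theta$. Logarithms are natural, $\KL$ is the Kullback--Leibler divergence, and $I(\cdot\,;\cdot)$ is mutual information. Let $\bar P_n=\int P_\theta^{\otimes n}\pi(d\theta)$ and
\[
\imath_n=\log\frac{dP_\theta^{\otimes n}}{d\bar P_n}(X_1,\dots,X_n),\qquad
a_n(\theta)=\E[\imath_n\mid\theta],\qquad I_n=\E\,\imath_n .
\]
Thus $a_n\ge0$ and $I_n=I(\theta;X_1,\dots,X_n)$. We always assume $I_1<\infty$.

Under Kullback--Leibler loss, the Bayes estimator of $P_\theta$ is its posterior mean. Its risk for a sample of size $n$ is
\[
r_n=I_{n+1}-I_n ,
\]
a nonincreasing sequence \citep[see][]{HaOp97}. The risk of agent $i$ and the \emph{performance ratio} are
\[
\rho_t^{(i)}=\E\,\KL\big(P_\theta\,\big\|\,\E[P_\theta\mid\F_t^{(i)}]\big),\qquad
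\tau_t=\frac{r_{Nt}}{\frac1N\sum_{i=1}^N\rho_t^{(i)}}\le 1 .
\]

We also use a measure of inefficiency that does not refer to a loss function. With $J_t^{(i)}=I(\theta;\F_t^{(i)})$, the \emph{missing information} of agent $i$ is
\[
m_t^{(i)}=I_{Nt}-J_t^{(i)}=\E\,\KL\big(\pi_t^\star\,\|\,\pi_t^{(i)}\big).
\]
Its natural scale is the \emph{effective dimension}
\[
\kappa_t=\frac1t\sum_{s=1}^tNs\,r_{Ns}.
\]
A smooth model with $d$ parameters has $r_n\sim d/(2n)$, so $\kappa_t\to d/2$. A nonparametric model with $r_n\asymp n^{-\alpha}$ has $\kappa_t\asymp t^{1-\alpha}$. In both cases an isolated agent misses $I_{Nt}-I_t\asymp\kappa_t$.

Finally, we fix a closed directed walk that visits every agent, and call it the \emph{tour}. Its length $\ell$ can be taken at most $ND$. We put $L=\ell B$.

\section{Convergence of the performance ratio}

Our only hypothesis on the model limits the tails of the information carried by a sample:
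\begin{equation}\label{H}
\E\,\imath_1^2<\infty,\qquad\text{and}\qquad \E\big(a_n(\theta)-Kn\big)_+\to0\ \text{ for some }K<\infty. \tag{H}
\end{equation}
It involves no smoothness, identifiability or bound on the dimension. It holds in each of the following cases.
\begin{enumerate}[$(a)$]
\item The prior is arbitrary and $\sup_{\theta,\theta'}\int\log^2(dP_\theta/dP_{\theta'})\,dP_\theta<\infty$. Jensen's inequality then gives $a_n\le Kn$ and controls the positive part of $\imath_1$; the negative part always has an exponential tail. This covers every prior on densities bounded away from $0$ and $\infty$.
\item The model is the Gaussian sequence model, with independent coordinates $\theta_k\sim\mathcal N(0,\lambda_k)$ and $\sum_k\lambda_k<\infty$. Here
\[
a_n=\frac12\sum_k\Big[\log(1+n\lambda_k)+\frac{n(\theta_k^2-\lambda_k)}{1+n\lambda_k}\Big]
\]
has mean and variance $o(n)$, which suffices.
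\item $P_\theta$ is uniform on $[\theta,\theta+1]$ and $\pi$ is uniform on $[0,1]$. In this irregular model $a_n=O(\log n)$ uniformly in $\theta$.
\end{enumerate}

\begin{theo}\label{main}
Assume \eqref{H}. On every strongly connected network with bounded delays, every agent $i$ satisfies
\[
m_t^{(i)}=o(1+\kappa_t)\qquad\text{as }t\to\infty .
\]
\end{theo}

\begin{cor}\label{ratio}
Under the same assumptions, the following hold for every agent $i$.
\begin{enumerate}[$(i)$]
\item If $(r_n)$ is regularly varying and $\liminf nr_n>0$, then $\tau_t\to1$.
\item With no assumption on $(r_n)$,
\[
\sum_{t\le T}\rho_t^{(i)}=(1+o(1))\sum_{t\le T}r_{Nt}+o(\log T).
\]
\item If $r_n=O(1/n)$, then $\E\|\pi_t^{(i)}-\pi_t^\star\|_{\rm TV}\to0$.
\end{enumerate}
\end{cor}

Since $(r_n)$ is monotone, statement $(i)$ applies when $I_n=\gamma\log n+c+o(1)$ with $\gamma>0$, as is typical of finite-dimensional models, and when $I_n\sim cn^\beta$ with $0<\beta<1$, as is typical of nonparametric ones. In these cases strong connectivity is also necessary. Without it, some agent is reached by at most $N-1$ data streams, and its risk is at least $r_{(N-1)t}$. Thus, of the three conditions found by \citet{BBC}, only irreducibility remains for Bayesian agents.

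Statement $(iii)$ is not tied to a loss function. For example, an agent's credible sets asymptotically have their nominal level under the pooled posterior, whether or not that posterior is close to Gaussian.

The proof never computes a posterior. Information about $\theta$ can only increase along the tour, and the increase controls the differences between successive posteriors. Let $\tth$ be a draw from the last posterior. If the increase is small, each agent's sample is nearly as informative about $\tth$ as about $\theta$. The samples are conditionally independent given $\theta$, and this forces the \emph{pooled} sample to be nearly as informative about $\tth$ as about $\theta$. But $\tth$ depends on the pooled sample only through what the last agent knows. So an agent who misses much information must gain much during the next tour. The main work is to show that this gain outpaces the arrival of new data, however slowly $r_n$ decreases.

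\section{Convergence rates}

Theorem \ref{main} is asymptotic. The next bound is explicit and depends polynomially on the network.

\begin{theo}\label{finite}
For every agent $i$ and all $t,n\ge1$,
\[
J^{(i)}_{t+nL}\ \ge\ I_{Nt}-\frac{6N^2\ell}{n}\Big(\big(\E\,\imath_t^2\big)^{1/2}+2\log n+1\Big)^2 .
\]
In particular, if $r_n=O(1/n)$ and $\E\,\imath_n^2=O(\log^2n)$, then $m_t^{(i)}=O(t^{-1/2}\log t)$.
\end{theo}

For a finite parameter set the risks decay exponentially, and the preceding statements are too coarse. The usual measure of speed is then the rate at which the belief in a false hypothesis vanishes. Write $\PP_a$ for the law of the observations given $\theta=a$.

\begin{theo}\label{exponent}
Let the parameter set be finite, with $\pi$ positive and all divergences $\KL(P_a\|P_b)$ finite. For every agent $i$ and all $a,b$,
\[
\frac1t\log\frac{\pi_t^{(i)}(a)}{\pi_t^{(i)}(b)}\longrightarrow N\,\KL(P_a\|P_b)\qquad\text{in $\PP_a$-probability}.
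\]
\end{theo}

This is the rate of $\pi_t^\star$. For comparison, the standard rule that averages log-beliefs has rate $\KL(P_a\|P_b)$ in this setting \citep{LJS18}. The theorem concerns typical beliefs. We have not determined the exponent of the probability of error, which is the quantity studied by \citet{HMST21} and \citet{HST24}.

\section{Exchanging point estimates}

A posterior is a large message. In this section we fix a square-integrable quantity of interest $\psi=\psi(\theta)\in\mathbb R^d$, and the agents send only their estimates
\[
e_t^{(i)}=\E[\psi\mid\F_t^{(i)}].
\]
The quantities of Section 2 are defined as before, with the new $\sigma$-fields. In an exponential family, the estimate of the natural parameter ends up conveying the entire posterior.

\begin{theo}\label{expfam}
Let $P_\theta$ have density $\exp(\langle\theta,x\rangle-\Psi(\theta))$ with respect to a fixed measure on $\mathbb R^d$. Let $\Theta$ be a closed convex subset of the interior of the natural parameter space, on which the eigenvalues of $\nabla^2\Psi$ are bounded away from $0$ and $\infty$. Let $\pi$ be any prior on $\Theta$ with a finite second moment, and take $\psi=\theta$. Then
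\[
m_t^{(i)}=O(t^{-1/3})
\]
for every agent $i$, and the conclusions of Corollary \ref{ratio} hold.
\end{theo}

The prior may be carried by a curve, a singular variety or a fractal. The theorem therefore applies to every model on a finite alphabet whose probabilities are bounded away from zero, including mixture models.

For general $\psi$ we use quadratic loss. Let $R_t^{(i)}=\E\|e_t^{(i)}-\psi\|^2$, and let $\tau_t^\psi$ be the Bayes risk for $Nt$ observations divided by $\frac1N\sum_iR_t^{(i)}$. Call the problem \emph{regular} if
\[
\E[\psi\mid X_1,\dots,X_n]-\psi=\frac1n\sum_{k=1}^n\phi(X_k,\theta)+o_{L^2}(n^{-1/2}),
\]
where $\E[\phi(X_1,\theta)\mid\theta]=0$ and $0<\E\|\phi(X_1,\theta)\|^2<\infty$. This is the usual asymptotic linearity of Bayes estimators in smooth models. The next result adapts to data streams the orthogonality argument of \citet{KRR26}; see \citet{BHHJT26} for the optimal rates in their static model.

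\begin{pro}\label{regular}
Consider any estimator of $\psi$ based on $t$ observations. Let $V_t$ be its risk, and let $\bar V_t$ be the risk of the average of its $N$ local copies. For every agent $i$ and every $n\ge1$,
\[
R^{(i)}_{t+nL}\le\bar V_t+\frac{5\ell V_t}{n}.
\]
In particular, $\tau_t^\psi\to1$ in every regular problem.
\end{pro}

Unlike Theorem \ref{main}, these results need some structure in the model.

\begin{pro}\label{counter}
There are a model satisfying \eqref{H} and a bounded real $\psi$ such that $\tau_t^\psi\to1/N$ on every network, including the complete graph. The agents are asymptotically no more accurate than if they were isolated.
\end{pro}

\section{Linear estimation of the mean}

We now take the setting of \citet{BBC}. The observations are i.i.d.\ with unknown mean $\theta$ and variance $\sigma^2\in(0,\infty)$, and there is no prior. The linear form of the Bayesian rule is the following. Agent $i$ reports the unbiased estimate $\hat\theta_t^{(i)}$ of least variance among all linear combinations of its own observations and of the reports it has received. The coefficients depend only on the network and the delays, and can be computed in advance by least squares. As in the original recursion, each message is one number.

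\begin{theo}\label{linear}
On every strongly connected network, for every agent $i$ and every $t\ge1$,
\[
\frac{\sigma^2/(Nt)}{\E(\hat\theta_t^{(i)}-\theta)^2}\ \ge\ 1-\frac{2(N-1)BD}{t}.
\]
\end{theo}

So each agent is at most $2(N-1)BD$ steps behind the centralized mean. For a symmetric matrix $A$ and no delays, \citet{BBC} obtain a ratio $1-\mathscr S(A)/t+o(1/t)$ with $\mathscr S(A)\geq N-1$. Theorem \ref{linear} gives the same order in $t$ on all strongly connected directed graphs, including those that carry no bistochastic matrix, and with time-varying delays. Its constant is of order $N$ on the star, where their matrix has $\mathscr S(A)\asymp N^2$. On Ramanujan graphs of bounded degree it exceeds theirs by a factor of order $\log N$. We do not know whether the order $ND$ can be improved.

\section{Proofs}

\subsection{Five lemmas}

The first lemma is where conditional independence across agents is used.

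\begin{lem}\label{TC}
Let $Z=(Z_1,\dots,Z_N)$ have conditionally independent coordinates given $\theta$, with $I(Z_j;\theta)<\infty$. If $\tth$ is any random variable with $I(Z;\tth)<\infty$, then
\[
I(Z;\theta)-I(Z;\tth)\le\sum_{j=1}^N\big[I(Z_j;\theta)-I(Z_j;\tth)\big].
\]
\end{lem}

\begin{proof}
Let $C$ be the divergence of the law of $Z$ from the product of its marginals. For a random variable $Y$, let $C_Y\ge0$ be the expectation of the same divergence for the conditional law of $Z$ given $Y$. Expand in two ways the divergence of the law of $(Z_1,\dots,Z_N,Y)$ from the product of its $N+1$ marginals. This gives
\[
C+I(Z;Y)=C_Y+\sum_jI(Z_j;Y).
\]
For $Y=\theta$ we have $C_Y=0$, so $C<\infty$. Subtract the identity for $Y=\tth$.
\end{proof}

The Kullback--Leibler divergence has no triangle inequality. The next lemma gives two substitutes. Write $h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

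\begin{lem}\label{chain}
Let $Q_0,\dots,Q_k$ be probability measures with $k\le\ell$ and $\sum_{s=1}^k\KL(Q_s\|Q_{s-1})\le\delta<\infty$. Then $Q_k\ll Q_0$ and $h(Q_0,Q_k)^2\le\ell\delta$. Moreover, for every $\eta>0$ there is $C(\eta,\ell)<\infty$ such that every event $G$ satisfies
\[
Q_k(G)\le C(\eta,\ell)\,Q_0(G)+\eta\delta .
\]
\end{lem}

\begin{proof}
Finite divergences give absolute continuity. The Hellinger bound follows from $h^2\le\KL$, the triangle inequality and the Cauchy--Schwarz inequality.

For $x\ge c\ge e^2$ we have $x\log x-x+1\ge\frac12x\log c$, and the left side is nonnegative for all $x\ge0$. Taking $x=dQ_k/dQ_{k-1}$ and integrating gives $Q_k(x>c)\le2\delta/\log c$. Hence
\[
Q_k(G)\le c\,Q_{k-1}(G)+2\delta/\log c .
\]
Choose $c$ with $2/\log c\le\eta/2$, and apply induction on $k$ with $\eta/(2c)$ in place of $\eta$.
\end{proof}

\begin{lem}\label{cont}
Let $Q\ll P\ll R$ be probability measures, $\imath=\log(dP/dR)$ and $h=h(P,Q)$.
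\begin{enumerate}[$(i)$]
\item If $\imath$ is bounded below outside the event $G$, then
\[
\KL(Q\|R)\ge \E_Q[\imath\,\mathbf 1_{G^c}]-2\sqrt{Q(G)} .
\]
\item If $g\in L^2(P)$ and $g\ge-b$ with $b\ge0$, then
\[
\E_Pg-\E_Qg\le2h\|g\|_{L^2(P)}+bh^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $x=Q(G)$. The log-sum inequality gives
\[
\E_Q\Big[\mathbf 1_G\log\frac{dQ}{dR}\Big]\ge x\log x,\qquad
\E_Q\Big[\mathbf 1_{G^c}\log\frac{dQ}{dP}\Big]\ge(1-x)\log(1-x).
\]
Each right side is at least $-\sqrt x$, which proves $(i)$. For $(ii)$, let $p,q$ be densities of $P,Q$, and integrate $g$ against
\[
p-q=2\sqrt p\,(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{var}
If $\E\,\imath_1^2<\infty$, then $\E(\imath_n-a_n(\theta))^2=o(n)$.
\end{lem}

\begin{proof}
Since $I_1<\infty$, we have $P_\theta\ll\bar P_1$ almost surely. Choose densities $p_\theta(x)$ that are jointly measurable functions of $(P_\theta,x)$. Let $X_0$ be an extra observation, and put
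\[
\hat p_n(x)=\E[p_\theta(x)\mid X_1,\dots,X_n],\qquad W_n=p_\theta(X_0)/\hat p_n(X_0).
\]
Then $\imath_{n+1}-\imath_n$ has the law of $\log W_n$.

The infinite sequence $X_1,X_2,\dots$ determines $P_\theta$ almost surely. By martingale convergence, $\hat p_n(x)\to p_\theta(x)$ almost surely, for $\bar P_1$-almost every $x$. Fubini's theorem and absolute continuity give $W_n\to1$ almost surely.

Next, $\E[1/W_n]\le1$ and $\E[1/\hat p_n(X_0)]\le1$. So the negative parts of $\log W_n$ and of $\log\hat p_n(X_0)$ have exponential tails, uniformly in $n$. Also
\[
\log W_n\le\log p_\theta(X_0)+\big(\log\hat p_n(X_0)\big)_- ,
\]
and $\log p_\theta(X_0)$ has the law of $\imath_1$. The variables $\log^2W_n$ are therefore uniformly integrable, and $\E\log^2W_n\to0$. In particular each $\imath_n$ is square-integrable.

The Efron--Stein inequality states that a square-integrable function $F$ of independent variables has variance at most $\sum_k\E(F-F_k)^2$, whenever $F_k$ does not depend on the $k$-th variable \citep[Theorem 3.1]{BLM13}. Apply it given $\theta$, with $F=\imath_n$ and with $F_k$ equal to $\imath_{n-1}$ evaluated on the sample without $X_k$. By exchangeability,
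\[
\E(\imath_n-a_n(\theta))^2\le n\,\E\log^2W_{n-1}=o(n).\qedhere
\]
\end{proof}

\begin{lem}\label{seq}
Let $c>0$, and let $(y_k)$ be nonincreasing with $y_0\le c$ and $y_{k+1}\le2\sqrt{c(y_k-y_{k+1})}$. Then $y_n\le5c/n$ for all $n\geq1$.
\end{lem}

\begin{proof}
We may assume $y_n>0$. For $k<n$ we have $y_k\ge y_{k+1}+y_{k+1}^2/(4c)$, so
\[
\frac1{y_k}\le\frac1{y_{k+1}}-\frac1{4c+y_{k+1}}\le\frac1{y_{k+1}}-\frac1{5c}.
\]
Sum over $k$.
\end{proof}

\subsection{One tour}\label{tour}

From now on we fix an agent $i$ and drop the superscript $(i)$. Write the tour as $i=i_0,i_1,\dots,i_\ell=i$. For the tour \emph{starting at time $s$}, put
\[
\mathcal T_k=\F^{(i_k)}_{s+kB},\qquad 0\le k\le\ell .
\]
The message sent by $i_{k-1}$ at time $s+(k-1)B$ is $\mathcal T_k$-measurable. Given $t\le s$, let $Z_j$ be the first $t$ observations of agent $j$, and $Z=(Z_1,\dots,Z_N)$.

Let $q_k$ be the posterior given $\mathcal T_k$. Let $\tth_k$ have law $q_k$ conditionally on all the observations, and put $\tth=\tth_\ell$. This use of a conditionally independent copy is the device behind the information inequalities of \citet{ZhYe98}. Jointly with $\mathcal T_k$, the variable $\tth_k$ is distributed like $\theta$. In particular it has law $\pi$, and by data processing
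\begin{equation}\label{dp}
I(Z;\tth)\le I(\mathcal T_\ell;\tth)=J_{s+L}.
\end{equation}
Lemma \ref{TC} then gives
\begin{equation}\label{key}
I_{Nt}-J_{s+L}\le\sum_{j=1}^N\big[I_t-I(Z_j;\tth)\big].
\end{equation}

So far the messages were arbitrary. Now suppose that they are posteriors. Then $q_{k-1}$ is $\mathcal T_k$-measurable, and it is also the conditional law of $\theta$ given $q_{k-1}$ alone. The chain rule gives
\[
\E\,\KL(q_k\|q_{k-1})=I(\theta;\mathcal T_k)-I(\theta;\mathcal T_{k-1}).
\]
These terms add up to
\[
\delta=J_{s+L}-J_s .
\]

Fix $j$, and let $Q_k$ be the law of $(Z_j,\tth_k)$. By data processing, $\KL(Q_k\|Q_{k-1})\le\E\,\KL(q_k\|q_{k-1})$. At an index $k$ with $i_k=j$, the sample $Z_j$ is $\mathcal T_k$-measurable, so $Q_k$ is the law $P$ of $(Z_j,\theta)$. Put $Q=Q_\ell$. Lemma \ref{chain} yields $Q\ll P$ and
\begin{equation}\label{close}
h(P,Q)^2\le\ell\delta,\qquad Q(G)\le C(\eta,\ell)P(G)+\eta\delta .
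\end{equation}
The measures $P$ and $Q$ have the same two marginals. If $R$ is the product of these marginals, then $\log(dP/dR)=\imath_t$ and $\KL(Q\|R)=I(Z_j;\tth)$.

\subsection{Proof of Theorem \ref{main}}

\paragraph{Step 1: missing information forces a gain.}
Use the tour starting at $s=t$, and write $\delta_t=J_{t+L}-J_t$. Fix $\eta>0$ and an agent $j$. In this step, $o(1)$ denotes a quantity that tends to $0$ as $t\to\infty$ and depends only on $t$, $\eta$, $\ell$ and the model. Put
\[
f=\imath_t-a_t,\qquad G=\{|f|>\eta t\},\qquad g=f\mathbf 1_{G^c}.
\]
Since $\tth$ has law $\pi$, we have $\E_Qa_t=I_t$. Lemma \ref{cont}$(i)$ therefore gives
\begin{equation}\label{three}
I_t-I(Z_j;\tth)\le\E_Q[a_t\mathbf 1_G]+2\sqrt{Q(G)}-\E_Qg .
\end{equation}

By \eqref{H}, $\E_Q[a_t\mathbf 1_G]\le KtQ(G)+o(1)$. Also $2\sqrt{Q(G)}\le tQ(G)+1/t$. Lemma \ref{var} and Chebyshev's inequality give $P(G)=o(1/t)$, so \eqref{close} yields
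\[
tQ(G)\le\eta t\delta_t+o(1).
\]

For the last term of \eqref{three}, note that $\E_Pf=0$, so $|\E_Pg|\le\E_Pf^2/(\eta t)$. Lemma \ref{cont}$(ii)$ with $b=\eta t$, and $h=h(P,Q)$, gives
\begin{align*}
-\E_Qg&\le\frac{\E_Pf^2}{\eta t}+2h(\E_Pf^2)^{1/2}+\eta th^2\\
&\le\frac{2\,\E_Pf^2}{\eta t}+2\eta th^2\ \le\ o(1)+2\ell\eta t\delta_t .
\end{align*}

Inserting these bounds in \eqref{three} and then in \eqref{key}, we obtain
\[
I_{Nt}-J_{t+L}\le N(K+1+2\ell)\,\eta t\delta_t+o(1).
\]
The left side equals $m_t-\delta_t$. After renaming $\eta$, we conclude that for every $\eta>0$ and all large $t$,
\begin{equation}\label{gain}
m_t-\delta_t\le\eta(t\delta_t+1),\qquad\text{and hence}\qquad
\delta_t\ge\frac{m_t}{1+\eta t}-\frac1t .
\end{equation}

\paragraph{Step 2: the gain outpaces the new data.}
Since $(r_n)$ is nonincreasing, $m_{t+L}\le m_t+NLr_{Nt}-\delta_t$. By \eqref{gain},
\[
m_{t+L}\le\frac{\eta t}{1+\eta t}\,m_t+NLr_{Nt}+\frac1t .
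\]
Fix $\alpha\ge2$ and take $\eta=1/(2\alpha L)$. For large $t$ we have $(1+L/t)^\alpha\le1+1/(\eta t)\le2$, so
\[
(t+L)^\alpha m_{t+L}\le t^\alpha m_t+2t^\alpha\Big(NLr_{Nt}+\frac1t\Big).
\]
Summing along each residue class modulo $L$ gives
\[
m_t\le O(t^{-\alpha})+2\sum_{s<t}\Big(\frac st\Big)^\alpha\Big(NLr_{Ns}+\frac1s\Big).
\]
For $s\le t$, monotonicity gives $t\kappa_t\ge\sum_{k\le s}Nkr_{Nk}\ge Nr_{Ns}s^2/2$. Therefore
\[
m_t\le O(t^{-\alpha})+\frac{4L\kappa_t}{\alpha-1}+\frac2\alpha .
\]
As $\alpha$ is arbitrary, $m_t=o(1+\kappa_t)$. \qed

\subsection{Proof of Corollary \ref{ratio}}

We use only the conclusion of Theorem \ref{main}, and not the form of the messages. Let $Y_1,\dots,Y_n$ be the observations made by agent $i$ at times $s+1,\dots,s+n$. The Bayes risk of an observer who knows $\F_s,Y_1,\dots,Y_{k-1}$ is $I(\theta;Y_k\mid\F_s,Y_1,\dots,Y_{k-1})$. It is at least $\rho_{s+n}$, because agent $i$ knows more at time $s+n$. Summing over $k\le n$,
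\[
n\rho_{s+n}\le I(\theta;\F_s,Y_1,\dots,Y_n)-J_s\le I_{Ns+n}-J_s\le nr_{Ns}+m_s .
\]
Fix $\varepsilon\in(0,1/2)$, and take $s=\lceil(1-\varepsilon)t\rceil$ and $n=t-s$. Since $\kappa_s\le2\kappa_t$,
\begin{equation}\label{sandwich}
r_{Nt}\le\rho_t\le r_{N\lceil(1-\varepsilon)t\rceil}+o\Big(\frac{1+\kappa_t}t\Big).
\end{equation}

In case $(i)$, the index of regular variation of $(r_n)$ lies in $[-1,0]$. Karamata's theorem and the lower bound on $nr_n$ give $1+\kappa_t=O(tr_{Nt})$. So $\limsup\rho_t/r_{Nt}\le1/(1-\varepsilon)$, and we let $\varepsilon\to0$.

For $(ii)$, sum \eqref{sandwich} over $t\le T$. We have
\[
\sum_{t\le T}r_{N\lceil(1-\varepsilon)t\rceil}\le\frac1{1-\varepsilon}\sum_{s\le T}r_{Ns},\qquad
\sum_{t\le T}\frac{\kappa_t}t\le2N\sum_{s\le T}r_{Ns}.
\]
The first inequality follows by comparison with an integral, and the second from $\sum_{t\ge s}t^{-2}\le2/s$. Again let $\varepsilon\to0$.

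In case $(iii)$, $\kappa_t$ is bounded, so $m_t\to0$. Pinsker's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{finite}}

Fix $t$ and $n$. Put $x=2\log n$ and $W=(\E\,\imath_t^2)^{1/2}+x+1$, which we may assume finite. Consider a tour starting at any $s\ge t$, with the notation of Section \ref{tour} and $h=h(P,Q)$. Let
\[
G=\{\imath_t<-x\},\qquad g=(\imath_t+x)_+ .
\]
Then $P(G)\le e^{-x}$, so $\sqrt{Q(G)}\le h+1/n$. Moreover, $I_t\le\E_Pg-x$ and $\E_Q[\imath_t\mathbf 1_{G^c}]\ge\E_Qg-x$. The two parts of Lemma \ref{cont}, with $b=0$, give
\[
I_t-I(Z_j;\tth)\le2hW+2/n .
\]
By \eqref{key} and \eqref{close},
\[
I_{Nt}-J_{s+L}-\frac{2N}n\le2NW\sqrt{\ell\,(J_{s+L}-J_s)} .
\]

Apply Lemma \ref{seq} to $y_k=I_{Nt}-J_{t+kL}-2N/n$ with $c=N^2W^2\ell$. This is allowed because $y_0\le NI_t\le c$. We get
\[
I_{Nt}-J_{t+nL}\le(5c+2N)/n\le6c/n .
\]

It follows that $m_{t+nL}\le6c/n+NnLr_{Nt}$. To bound $m_T$, take $n=\lceil\sqrt T\log T\rceil$ and $t=T-nL$. \qed

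\subsection{Proof of Theorem \ref{exponent}}

Put $\gamma=\KL(P_a\|P_b)$. For a $\sigma$-field $\F$ depending on finitely many observations, let $\Lambda(\F)$ be the logarithm of $d\PP_a/d\PP_b$ restricted to $\F$. It differs from the posterior log-odds by a constant. If $\F\subset\F'$, then $\E_ae^{\Lambda(\F)-\Lambda(\F')}=1$, so
\begin{equation}\label{mono}
\PP_a\big(\Lambda(\F)\ge\Lambda(\F')+x\big)\le e^{-x}.
\end{equation}
Take $\F=\F_t$ and let $\F'$ be generated by all $Nt$ observations. The law of large numbers gives $\Lambda(\F_t)\le Nt\gamma+o(t)$ in probability.

For the lower bound, fix $\varepsilon\in(0,1/2)$. The sequence $\E_a\Lambda(\F_s)$ is nondecreasing, and it lies in $[0,Nt\gamma]$ for $s\le t$. So for large $t$ there is $s\in[(1-\varepsilon)t,\,t-L]$ with
\[
\E_a\Lambda(\F_{s+L})-\E_a\Lambda(\F_s)\le\delta:=2NL\gamma/\varepsilon .
\]
Consider the tour starting at $s$. Put $\Lambda_k=\Lambda(\mathcal T_k)$, and define probability measures on all observations up to time $t$ by
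\[
dQ_k=e^{\Lambda_k}\,d\PP_b .
\]
Then $Q_k$ coincides with $\PP_a$ on $\mathcal T_k$. Both $\Lambda_k$ and $\Lambda_{k-1}$ are $\mathcal T_k$-measurable, so
\[
\KL(Q_k\|Q_{k-1})=\E_a[\Lambda_k-\Lambda_{k-1}].
\]
These divergences add up to at most $\delta$.

Let $\lambda_j$ be the log-likelihood ratio of the first $s$ observations of agent $j$, and let $G_j=\{\lambda_j<s(\gamma-\varepsilon)\}$. At an index $k$ with $i_k=j$ we have $Q_k(G_j)=\PP_a(G_j)\to0$. Since $\delta$ does not depend on $t$ and $\eta$ is arbitrary in Lemma \ref{chain}, it follows that $Q_\ell(G_j)\to0$.

Put $y=Ns(\gamma-\varepsilon)$. Outside $\bigcup_jG_j$ we have $\sum_j\lambda_j\ge y$, an event of $\PP_b$-probability at most $e^{-y}$. Hence
\[
\PP_a(\Lambda_\ell\le y-\varepsilon t)=Q_\ell(\Lambda_\ell\le y-\varepsilon t)\le\sum_jQ_\ell(G_j)+e^{y-\varepsilon t}e^{-y}\longrightarrow0 .
\]
Finally $\mathcal T_\ell\subset\F_t$, so \eqref{mono} gives $\Lambda(\F_t)\ge y-2\varepsilon t$ with probability tending to $1$. Let $\varepsilon\to0$. \qed

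\subsection{Proof of Theorem \ref{expfam}}

We first record a fact valid for any $\psi$. Write $\|\cdot\|_2$ for the $L^2$ norm. Along the tour starting at $s$, put $e_k=\E[\psi\mid\mathcal T_k]$. Since $e_{k-1}$ is $\mathcal T_k$-measurable,
\[
\|e_k-e_{k-1}\|_2^2=\|\psi-e_{k-1}\|_2^2-\|\psi-e_k\|_2^2 .
\]
So the risk is nonincreasing along the tour, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{agree}
\|e_k-e_\ell\|_2^2\le\ell\,(R_s-R_{s+L}).
\end{equation}

Now let $\psi=\theta$ and $\mu=\nabla\Psi$. On $\Theta$ the map $\mu$ is Lipschitz and strongly monotone. The sum $S_j$ of the first $t$ observations of agent $j$ satisfies $\|S_j-t\mu(\theta)\|_2=O(\sqrt t)$. The maximum likelihood estimator over $\Theta$ is within a constant times $\|S_j/t-\mu(\theta)\|$ of $\theta$. Consequently, every agent has quadratic risk $O(1/t)$ from time $t$ on. Since $\KL(P_\theta\|P_{\theta'})=O(\|\theta-\theta'\|^2)$, we also have $I_1<\infty$ and $r_n=O(1/n)$.

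Among the $n$ tours starting at $t,t+L,\dots,t+(n-1)L$, one has $R_s-R_{s+L}=O(1/(tn))$. We work with this tour and write $e=e_\ell$. Let $\imath_{Nt}(z,\theta)$ be the log-likelihood ratio that defines $\imath_{Nt}$. The difference $I(Z;\tth)-\E\,\imath_{Nt}(Z,\tth)$ is the divergence of the law of $(Z,\tth)$ from that of $(Z,\theta)$, so it is nonnegative. By \eqref{dp},
\[
I_{Nt}-J_{s+L}\le\E\big[\imath_{Nt}(Z,\theta)-\imath_{Nt}(Z,\tth)\big]=\sum_{j=1}^N\E\langle\theta-e,S_j\rangle .
\]
Here the integrable terms $\Psi(\theta)$ and $\Psi(\tth)$ cancel in expectation, because $\tth$ has law $\pi$.

Fix $j$, and choose $k$ with $i_k=j$. The error $\theta-e$ is orthogonal to $\mu(e)$, and $\theta-e_k$ is orthogonal to $S_j-t\mu(e_k)$. Therefore
\[
\E\langle\theta-e,S_j\rangle=\E\langle e_k-e,\,S_j-t\mu(e_k)\rangle+t\,\E\langle\theta-e,\,\mu(e_k)-\mu(e)\rangle .
\]
Both terms are $O(\sqrt t)\,\|e_k-e\|_2$, which is $O(n^{-1/2})$ by \eqref{agree}. Since $J_{s+L}\le J_{t+nL}$,
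\[
m_{t+nL}\le O(n^{-1/2})+NnLr_{Nt}=O\big(n^{-1/2}+n/t\big).
\]
To bound $m_T$, take $n=\lceil T^{2/3}\rceil$ and $t=T-nL$. The proof of Corollary \ref{ratio} then applies unchanged. \qed

\subsection{Proof of Proposition \ref{regular}}

We may assume $0<V_t<\infty$. Let $T_j$ be the estimator computed from $Z_j$, and consider a tour starting at $s\ge t$. If $i_k=j$, then $T_j$ is $\mathcal T_k$-measurable, so
\[
\E\langle\psi-e_k,\psi-T_j\rangle=\|\psi-e_k\|_2^2\ge R_{s+L}.
\]
By \eqref{agree},
\[
\E\langle\psi-e_\ell,\psi-T_j\rangle\ge R_{s+L}-\sqrt{\ell V_t(R_s-R_{s+L})} .
\]
The average over $j$ of the left side is at most $(R_{s+L}+\bar V_t)/2$. Hence
\[
R_{s+L}-\bar V_t\le2\sqrt{\ell V_t(R_s-R_{s+L})} .
\]
Since $R_t\le V_t$, Lemma \ref{seq} applies to $y_k=R_{t+kL}-\bar V_t$ with $c=\ell V_t$. This proves the inequality.

In a regular problem, take the local posterior mean as the estimator, and put $v=\E\|\phi(X_1,\theta)\|^2$. Then $V_t\sim v/t$, while $\bar V_t$ and the centralized risk are both equivalent to $v/(Nt)$. Letting $n\to\infty$ with $n=o(t)$ gives $\tau_t^\psi\to1$. \qed

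\subsection{Proof of Proposition \ref{counter}}

Let $\theta=(\theta_{kl})_{1\le l\le k<\infty}$ consist of independent uniform signs. An observation reveals a random index $(k,l)$ and the sign $\theta_{kl}$. Each index has probability $ck^{-3}$, where $c=6/\pi^2$. Since $0\le\imath_n\le n\log2$, condition \e\eqref{H} holds. Put
\[
\xi_k=\prod_{l\le k}\theta_{kl},\qquad\psi=\sum_kk^{-2}\xi_k .
\]
Say that a sample \emph{completes} block $k$ if it contains all $k$ indices of that block. Let $w_{k,n}$ be the probability that $n$ observations fail to do so. The Bayes risk is $U_n=\sum_kk^{-4}w_{k,n}$.

Put $k_n=(3cn/\log n)^{1/3}$, and fix $\varepsilon\in(0,1)$. The union bound gives $w_{k,n}\le ke^{-cn/k^3}$. The resulting bound $k^{-3}e^{-cn/k^3}$ on the $k$-th term is increasing for $k^3\le cn$. So the terms with $k\le(1-\varepsilon)k_n$ contribute at most
\[
O(k_n^{-3})\,k_n\,n^{-1/(3(1-\varepsilon)^3)}=o(k_n^{-3}).
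\]
Occupancy counts are negatively associated \citep{DuRa98}, so
\[
1-w_{k,n}\le\exp\big(-k(1-ck^{-3})^n\big).
\]
This tends to $0$ uniformly over $k\ge(1+\varepsilon)k_n$. It follows that
\begin{equation}\label{coupon}
U_n\sim\sum_kk^{-4}w_{k,n}^N\sim\frac1{3k_n^3}=\frac{\log n}{9cn}.
\end{equation}

Let $\mathcal H_t$ be generated by all indices observed up to time $t$, and by the signs $\xi_k$ of the blocks that some single agent has completed by then. We show by induction on $t$ that $e_t^{(i)}$ is $\mathcal H_t$-measurable. Let $\F'$ be generated by the indices of agent $i$, the signs $\xi_k$ of the blocks it has completed, and the messages it has received. By the induction hypothesis, $\F'\subset\mathcal H_t$.

Condition on all indices and on the whole sequence $(\xi_k)$. The signs seen by agent $i$ are then uniform, subject only to the product constraints of the blocks it has completed. This conditional law is $\F'$-measurable. So these signs are independent of $\psi$ given $\F'$, and $e_t^{(i)}=\E[\psi\mid\F']$. This completes the induction.

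Consequently,
\[
\sum_kk^{-4}w_{k,t}^N=\E\,\mathrm{Var}(\psi\mid\mathcal H_t)\le R_t^{(i)}\le U_t .
\]
By \eqref{coupon}, $\tau_t^\psi\sim U_{Nt}/U_t\to1/N$. \qed

\subsection{Proof of Theorem \ref{linear}}

Identify a linear statistic with its vector of coefficients, indexed by all observations up to a large horizon. Let $\mathbf 1$ be the all-ones vector. Let $\mathcal V_t^{(j)}$ be the span of the observations of agent $j$ and of the reports it has received by time $t$, and let $u_t^{(j)}$ be the orthogonal projection of $\mathbf 1$ on this space. The best unbiased estimate in $\mathcal V_t^{(j)}$ is $u_t^{(j)}/\|u_t^{(j)}\|^2$, and its variance is $\sigma^2/\|u_t^{(j)}\|^2$. If the report corresponding to $u$ has reached an agent whose projection is $u'$, then $\langle u',u\rangle=\langle\mathbf 1,u\rangle=\|u\|^2$. Hence
\begin{equation}\label{pyth}
\|u'-u\|^2=\|u'\|^2-\|u\|^2 .
\end{equation}

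Fix $i$ and $t$. Let $\Pi_j$ be the projection on the coordinates of the first $t$ observations of agent $j$, and put
\[
\Delta_t=Nt-\|u_t^{(i)}\|^2=\sum_{j=1}^N\|\Pi_j(\mathbf 1-u_t^{(i)})\|^2 .
\]
The performance ratio in the theorem equals $1-\Delta_t/(Nt)$.

Take a tree of shortest directed paths from $i$, and write $k\preceq j$ if $k\ne i$ lies on the path from $i$ to $j$. If $j$ is at distance $d_j$ from $i$, put $v_j=u^{(j)}_{t+Bd_j}$. For $j\neq i$, let $\zeta_j$ be $v_j$ minus the vector of the parent of $j$. Every $j$ also has a path of length at most $D$ back to $i$. By \eqref{pyth},
\[
\sum_{k\preceq j}\|\zeta_k\|^2=\|v_j\|^2-\|v_i\|^2\le\delta:=\|u^{(i)}_{t+2BD}\|^2-\|u_t^{(i)}\|^2 .
\]

Agent $j$ knows its own data, so $\Pi_j\mathbf 1=\Pi_jv_j$. Omitting the vectors $\zeta_k$ that vanish, the Cauchy--Schwarz inequality gives
\[
\|\Pi_j(\mathbf 1-v_i)\|^2=\Big\|\sum_{k\preceq j}\Pi_j\zeta_k\Big\|^2\le\delta\sum_{k\preceq j}\frac{\|\Pi_j\zeta_k\|^2}{\|\zeta_k\|^2}.
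\]
The projections $\Pi_j$ are mutually orthogonal, so summing over $j$ gives $\Delta_t\le(N-1)\delta$. Since $\delta=2NBD+\Delta_t-\Delta_{t+2BD}$, this means that
\[
\Delta_{t+2BD}\le\Big(1-\frac1{N-1}\Big)\Delta_t+2NBD .
\]
For $t\le2BD$ we have $\Delta_t\le2NBD$. By induction, $\Delta_t\le2N(N-1)BD$ for all $t$. \qed

\end{document}
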